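\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\NN{{\mathbb N}}
\def\RR{{\mathbb R}}
\def\UU{{\mathbb U}}
\def\XX{{\mathbb X}}
\def\DD{{\mathbb D}}
\def\VV{{\mathbb V}}
\def\WW{{\mathbb W}}
\def\LL{{\mathcal L}}
\def\one{{\mathbf 1}}
\def\SSB{\mathit{SSB}}
\def\spr{\mathrm{spr}}

\begin{document}

\title{Exact viability tests and sharp kernel estimates\\ for monotone bioeconomic models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discrete-time harvest models on $\RR^n_+$ with a compact control set. The dynamics is continuous, increasing in the state and decreasing in the control. The constraints are closed and are preserved when the state increases. For production constraints, De Lara, Gajardo and Ram\'irez bounded the viability kernel from both sides and gave a necessary condition for it to be nonempty. We give an exact test: if every acceptable state has a least acceptable control and acceptable trajectories are bounded, the kernel is nonempty if and only if there is an acceptable steady state. When $n\ge2$ and extinction is not acceptable, these are the only constraints for which the test is valid for all bounded dynamics. Without least controls, we recover the kernel, on any bounded invariant set, from eventually periodic controls specified by $O(\varepsilon^{-(n-1)})$ values, where $\varepsilon\to0$ is a perturbation of the dynamics. This exponent is optimal in the worst case, even for affine dynamics with two controls. In an age class fishery with one fleet and Beverton--Holt recruitment, it follows that no fishing plan guarantees every year more than the best equilibrium yield.
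\end{abstract}

\section{Introduction}

A harvested population is described here by a system $x(t+1)=G(x(t),u(t))$, $t\in\NN$. The state $x(t)\in\RR^n_+$ collects abundances and the control $u(t)\in\RR^m$ collects harvesting efforts. Production and preservation objectives require $(x(t),u(t))$ to remain in a set $\DD$. The initial states for which this can be done form the viability kernel $\VV(G,\DD)$ \cite{Aubin}.

De Lara, Gajardo and Ram\'irez \cite{DGR}, building on \cite{DDGR}, studied the case where $G$ increases with the state and decreases with the control. For preservation constraints, they found the kernel exactly and, under a contraction hypothesis, an exact test of nonemptiness. For production constraints, their Proposition~1 gives only inclusions and their Corollary~1 only a necessary condition. That condition applies the largest effort to the equilibrium of the smallest effort, so it can be far from sufficient.

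Later work follows two lines. For a scalar control, it is known that one may always use the lowest effort meeting the constraints \cite{DM,MGD}. Sets of sustainable thresholds from a given initial state are studied in \cite{MGD,GHP}. In control theory, Sadraddini and Belta \cite[Lemma~3 and Theorem~3]{SB} showed that a viable monotone system has a viable periodic control of period $O(\varepsilon^{-n})$ after a favourable perturbation of size $\varepsilon$. Algorithms for monotone controlled invariant sets are given in \cite{SA,SKZA}.

We obtain three results, for a continuous monotone $G$, a compact control set and a closed set $\DD$ that is increasing in the state.
\begin{enumerate}
\item Suppose that every acceptable state has a least acceptable control. Then the kernel is that of a dynamics without control. If acceptable trajectories are bounded, it is nonempty exactly when an acceptable steady state exists. No contraction or concavity is needed. If $n\ge2$ and the zero state is not acceptable, each of the two conclusions fails, for some bounded dynamics, for every other set $\DD$ (Theorem~\ref{th:exact}).
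\item For any $\DD$, on a bounded invariant set, every viable state is viable under an eventually periodic control once the dynamics is raised by $\varepsilon$. The transient and the period together last $O(\varepsilon^{-(n-1)})$ steps. The resulting upper estimates intersect exactly in the kernel (Theorem~\ref{th:estimates}).
\item For $n\ge2$, the exponent $n-1$ cannot be lowered, even for an affine contraction with two controls and one Lipschitz production indicator (Theorem~\ref{th:optimal}).
\end{enumerate}
The kernel formula in the first item is a direct extension of the scalar rule of \cite{DM,MGD}. To our knowledge, the steady state test for production constraints, the classification and the optimal exponent are new.

Sect.~\ref{sec:framework} sets up the framework, and Sect.~\ref{sec:main} contains the three theorems. In Sect.~\ref{sec:fish} we determine the sustainable thresholds of an age class fishery with one objective per fleet, and we revisit the Chilean sea bass figures of \cite{DGR}.

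\section{Viability framework and least-control acceptable sets}
\label{sec:framework}

We first fix the vocabulary, which follows \cite{DGR}, and then introduce the acceptable sets for which our tests are exact.

\subsection{Discrete-time viability}

The state space is $\XX=\RR^n_+$ and the control set $\UU\subset\RR^m$ is nonempty and compact. Let $G:\XX\times\UU\to\XX$ and $\DD\subset\XX\times\UU$. A \emph{trajectory} is a sequence $(x(t),u(t))_{t\ge0}$ in $\XX\times\UU$ with $x(t+1)=G(x(t),u(t))$. It is \emph{acceptable} if it stays in $\DD$. The \emph{viability kernel} $\VV(G,\DD)$ is the set of initial states of acceptable trajectories. A \emph{steady state} is a pair $(\bar x,\bar u)$ with $G(\bar x,\bar u)=\bar x$; it is acceptable if it lies in $\DD$. We put
\[
\UU(x)=\{u\in\UU\mid (x,u)\in\DD\},\qquad \VV_0=\{x\in\XX\mid \UU(x)\ne\emptyset\}.
\]

\subsection{Monotone dynamics and acceptable sets}

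Inequalities, maxima $\vee$, minima $\wedge$, suprema and upper and lower limits of vectors are componentwise. Monotonicity is meant in the weak sense, and $\one=(1,\dots,1)$. The following assumptions hold throughout.
\begin{itemize}
\item Every \emph{dynamics} $G$ is continuous, increasing in the state and decreasing in the control.
\item Every \emph{acceptable set} $\DD$ is closed and is an upper set: $x\le x'$ implies $\UU(x)\subset\UU(x')$.
\end{itemize}
An acceptable set is a \emph{production} set if it is also stable under increases of the control, and a \emph{preservation} set if it is stable under decreases. Typical acceptable sets are
\begin{equation}\label{eq:ind}
\DD(l)=\{(x,u)\mid \LL_i(x,u)\ge l_i,\ i=1,\dots,p\},
\end{equation}
where the \emph{indicators} $\LL_i:\XX\times\UU\to\RR$ are upper semicontinuous and increasing in the state.

\subsection{Least-control acceptable sets}

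We call $\DD$ a \emph{least-control} set if $\UU(x)$ has a least element $\kappa(x)$ for every $x\in\VV_0$. This is equivalent to
\begin{equation}\label{eq:directed}
\forall x\in\XX,\ \forall u,u'\in\UU(x),\quad \exists v\in\UU(x):\ v\le u\wedge u'.
\end{equation}
Indeed, let $u$ minimize the sum of the components on the compact set $\UU(x)$. Then \eqref{eq:directed} forces $v=u$, so $u\le u'$ for all $u'\in\UU(x)$. The converse is clear.

Every acceptable set is a least-control set when $m=1$. So is every preservation set when $\UU$ has a least element. The next sign condition is familiar from the theory of least elements in mathematical programming \cite{CV}. It says that each indicator decreases with all the controls except possibly one.

\begin{lemma}\label{lem:sign}
Suppose that $\UU$ is stable under $\wedge$ and that for each $i$ there is an index $j(i)$ such that
\begin{equation}\label{eq:sign}
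v\le u,\quad v_{j(i)}=u_{j(i)}\quad\Longrightarrow\quad \LL_i(x,v)\ge\LL_i(x,u).
\end{equation}
Then $\DD(l)$ is a least-control set for every $l$.
\end{lemma}

\begin{proof}
Let $u,u'\in\UU(x)$ and $v=u\wedge u'$. For each $i$, the component $v_{j(i)}$ equals $u_{j(i)}$ or $u'_{j(i)}$. Hence $\LL_i(x,v)\ge l_i$ by \eqref{eq:sign}, and \eqref{eq:directed} holds.
\end{proof}

\section{Exact tests and sharp estimates for the viability kernel}
\label{sec:main}

We begin with the acceptable sets for which steady states decide viability. We then measure how long control cycles must be for the others.

\subsection{When steady states decide viability}

\begin{theorem}\label{th:exact}
Let $\DD$ be an acceptable set.
\begin{enumerate}
\item Suppose that $\DD$ is a least-control set. Let $G$ be any dynamics and put $H(x)=G(x,\kappa(x))$ for $x\in\VV_0$.
\begin{enumerate}
\item The kernel $\VV(G,\DD)$ is the set of $x\in\VV_0$ whose iterates under $H$ all remain in $\VV_0$.
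\item If every acceptable trajectory is bounded, then
\begin{equation}\label{eq:test}
\VV(G,\DD)\ne\emptyset\iff \exists(\bar x,\bar u)\in\DD:\ G(\bar x,\bar u)=\bar x .
\end{equation}
\end{enumerate}
\item Suppose that $\DD$ is not a least-control set and that $0\notin\VV_0$.
\begin{enumerate}
\item For every feedback $f$ with $f(x)\in\UU(x)$ on $\VV_0$, there are a bounded dynamics $G$ and a state $\xi\in\VV(G,\DD)$ such that $G(\xi,f(\xi))\notin\VV_0$.
\item If $n\ge2$, there is a bounded dynamics $G$ with $\VV(G,\DD)\ne\emptyset$ and no acceptable steady state.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
For a least-control set, the monotonicity assumptions give
\begin{equation}\label{eq:key}
(x,u)\in\DD,\ x'\ge x\quad\Longrightarrow\quad x'\in\VV_0,\quad \kappa(x')\le u,\quad H(x')\ge G(x,u).
\end{equation}

\emph{Statement 1(a).} If the iterates of $x$ remain in $\VV_0$, the feedback $\kappa$ produces an acceptable trajectory. Conversely, along an acceptable trajectory, \eqref{eq:key} shows by induction that $H^{(t)}(x(0))$ is defined, dominates $x(t)$ and lies in $\VV_0$.

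\emph{Statement 1(b).} An acceptable steady state is a constant acceptable trajectory. Conversely, take an acceptable trajectory and set
\[
z^s=\sup_{t\ge s}x(t),\qquad z=\lim_{s\to\infty}z^s=\limsup_{t\to\infty}x(t).
\]
By \eqref{eq:key}, we have $z^s\in\VV_0$ and $H(z^s)\ge x(t+1)$ for all $t\ge s$. Therefore $G(z^s,\kappa(z^s))\ge z^{s+1}$. Let $v$ be a limit point of $\kappa(z^s)$. Since $\DD$ is closed and $G$ is continuous,
\begin{equation}\label{eq:sub}
(z,v)\in\DD,\qquad G(z,v)\ge z .
\end{equation}
The trajectory from $z$ with constant control $v$ is thus increasing, hence acceptable, hence bounded. Its limit $\bar x\ge z$ gives the acceptable steady state $(\bar x,v)$.

For Statement 2, \eqref{eq:directed} fails. Fix $\xi$ and $u^1,u^2\in\UU(\xi)$ with no common lower bound in $\UU(\xi)$.

\emph{Statement 2(a).} There are $i$ and $j$ with $f(\xi)_j>u^i_j$. Take a continuous decreasing $\chi:\RR\to[0,1]$ with $\chi(u^i_j)=1$ and $\chi(f(\xi)_j)=0$, and put $G(x,v)=\chi(v_j)\,\xi$. Then $(\xi,u^i)$ is an acceptable steady state, while $G(\xi,f(\xi))=0\notin\VV_0$.

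\emph{Statement 2(b).} There is $\delta>0$ such that
\begin{equation}\label{eq:nolower}
\text{no } v\in\UU(\xi+\delta\one)\text{ satisfies } v\le u^1\wedge u^2 .
\end{equation}
Otherwise, letting $\delta\to0$ and taking a limit point would give such a $v$ in $\UU(\xi)$. Let $e_1,e_2$ be the first two basis vectors of $\RR^n$. For $i=1,2$ and $k\in\NN$, define
\[
x^i=\xi+\delta e_i,\qquad
\rho_i(x,v)=\sum_a (x^i_a-x_a)^+ +\sum_j (v_j-u^i_j)^+,
\]
\[
G^k(x,v)=\big(e^{-k\rho_1(x,v)}x^2\big)\vee\big(e^{-k\rho_2(x,v)}x^1\big).
\]
Each $G^k$ is a dynamics bounded by $\xi+\delta\one$. Starting from $x^1$, the controls $u^1,u^2,u^1,\dots$ produce states that dominate $x^1,x^2,x^1,\dots$ in turn. Hence $x^1\in\VV(G^k,\DD)$.

Suppose that every $G^k$ has an acceptable steady state $(y^k,v^k)$. Along a subsequence, $(y^k,v^k)\to(y,v)\in\DD$ and $e^{-k\rho_i(y^k,v^k)}\to\theta_i\in[0,1]$, so that
\[
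y=(\theta_1x^2)\vee(\theta_2x^1).
\]
If $\theta_i>0$, then $\rho_i(y,v)=0$, that is, $y\ge x^i$ and $v\le u^i$. Since $0\notin\VV_0$, we have $y\ne0$, and by symmetry we may assume $\theta_1>0$. Then $y_1\ge\xi_1+\delta>\theta_1x^2_1$, which forces $\theta_2>0$. Thus $v\le u^1\wedge u^2$ and $v\in\UU(y)\subset\UU(\xi+\delta\one)$, contradicting \eqref{eq:nolower}. So some $G^k$ has no acceptable steady state.
\end{proof}

The argument for 1(b) is in the spirit of Tarski's fixed point theorem \cite{Tarski}, and it does not require the trajectory to converge. In terms of indicators it gives the following.

\begin{corollary}\label{cor:liminf}
Assume the hypotheses of Lemma~\ref{lem:sign}, and suppose that all trajectories of $G$ are bounded. For every trajectory there is a steady state $(\bar x,\bar u)$ such that
\[
\LL_i(\bar x,\bar u)\ge\liminf_{t\to\infty}\LL_i(x(t),u(t)),\qquad i=1,\dots,p .
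\]
\end{corollary}

\begin{proof}
Call the right-hand sides $l_i$. They are less than $+\infty$ by upper semicontinuity, and we discard those equal to $-\infty$. For each $k\ge1$, a tail of the trajectory lies in $\DD(l-\one/k)$. All tails have the same upper limit $z$. So \eqref{eq:sub} gives $v^k$ with $(z,v^k)\in\DD(l-\one/k)$ and $G(z,v^k)\ge z$. A limit point $v$ of $(v^k)$ satisfies \eqref{eq:sub} for $\DD(l)$, and we conclude as in the proof of 1(b).
\end{proof}

\begin{remark}
Corollary~1 of \cite{DGR} assumes that $\UU$ has a least element $u^\flat$ and that $G^\flat=G(\cdot,u^\flat)$ contracts towards a fixed point on $\VV_0$. This implies our boundedness assumption. Indeed, an acceptable trajectory is dominated by an orbit of $G^\flat$, which therefore stays in $\VV_0$ and converges.
\end{remark}

\begin{remark}
Both restrictions in 2(b) are needed. If $(0,v)\in\DD$, then \eqref{eq:sub} holds with $z=0$. If $n=1$, an acceptable trajectory either has a step with $x(t+1)\ge x(t)$ or decreases to a limit, and \eqref{eq:sub} follows in both cases. So, for bounded dynamics, \eqref{eq:test} is then valid for every $\DD$.
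\end{remark}

\subsection{Estimates for arbitrary acceptable sets}

A control sequence has \emph{length at most $P$} if there are integers $0\le r<s\le P$ such that $u(t+s-r)=u(t)$ for all $t\ge r$. Let $\WW_P(G,\DD)$ be the set of states from which some control sequence of length at most $P$ gives an acceptable trajectory. Then
\[
\WW_1(G,\DD)\subset\WW_2(G,\DD)\subset\dots\subset\VV(G,\DD).
\]
The lower estimates of \cite{DGR} use constant controls, so they are contained in $\WW_1(G,\DD)$. We write $G+\varepsilon$ for the dynamics $G(x,u)+\varepsilon\one$.

\begin{theorem}\label{th:estimates}
Let $G$ be a dynamics and let $Q\subset[0,R]^n$, $R>0$, satisfy $G(Q\times\UU)\subset Q$. For integers $K\ge1$, put $P_K=(K+1)^{n-1}$.
\begin{enumerate}
\item For every acceptable set $\DD$,
\begin{equation}\label{eq:inter}
Q\cap\VV(G,\DD)=Q\cap\bigcap_{K\ge1}\WW_{P_K}(G+R/K,\DD).
\end{equation}
\item Suppose that, for some norm and all $u\in\UU$, the map $G(\cdot,u)$ is $L$-Lipschitz with $L<1$ and the indicators $\LL_i(\cdot,u)$ are $\Lambda$-Lipschitz. Put $C=\Lambda R\|\one\|/(1-L)$. Then, for all $l$ and $K$,
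\begin{equation}\label{eq:sandwich}
Q\cap\VV\big(G,\DD(l+\tfrac CK\one)\big)\subset\WW_{P_K}\big(G,\DD(l)\big)\subset\VV\big(G,\DD(l)\big).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Statement 1.} Take an acceptable trajectory with $x(0)\in Q$. Put $\varepsilon=R/K$ and $q(t)=\lceil (x(t)-x(0))/\varepsilon\rceil$, componentwise. Each component of $q$ takes at most $K+1$ values, and
\[
q(t)\le q(t')\Rightarrow x(t)\le x(t')+\varepsilon\one,\qquad q(t)\le q(0)\Rightarrow x(t)\le x(0).
\]
Form a set $I\subset\NN$ by choosing one time for each minimal element of the finite set $q(\NN)$. Two distinct minimal elements cannot agree in their first $n-1$ components, so $|I|\le P_K$.

Choose $t_0\in I$ with $q(t_0)\le q(0)$. For each $t\in I$, choose $\psi(t)\in I$ with $q(\psi(t))\le q(t+1)$, and set $t_{k+1}=\psi(t_k)$. The control sequence $(u(t_k))_{k\ge0}$ has length at most $|I|$. Let $\tilde x$ be its trajectory for $G+\varepsilon$ from $x(0)$. We have $\tilde x(0)\ge x(t_0)$. If $\tilde x(k)\ge x(t_k)$, then
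\[
\tilde x(k+1)\ge G(x(t_k),u(t_k))+\varepsilon\one=x(t_k+1)+\varepsilon\one\ge x(t_{k+1}).
\]
As $\DD$ is an upper set, this trajectory is acceptable. Hence $x(0)\in\WW_{P_K}(G+\varepsilon,\DD)$.

Conversely, let $x$ belong to the right-hand side of \eqref{eq:inter}, and take a corresponding control sequence for each $K$. As $\UU$ is compact, a subsequence of these converges at every time. The associated trajectories converge at every time to a trajectory of $G$ from $x$, which is acceptable because $\DD$ is closed.

\emph{Statement 2.} Let $x$ and $\tilde x$ be trajectories of $G$ and $G+\varepsilon$ with the same initial state and controls. Then $\|\tilde x(t+1)-x(t+1)\|\le L\|\tilde x(t)-x(t)\|+\varepsilon\|\one\|$, so their distance never exceeds $\varepsilon\|\one\|/(1-L)$. Thus, for all $P$ and $l$,
\begin{equation}\label{eq:transfer}
\WW_P\big(G+\varepsilon,\DD(l)\big)\subset\WW_P\Big(G,\DD\big(l-\tfrac{\Lambda\|\one\|\varepsilon}{1-L}\one\big)\Big).
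\end{equation}
Together with Statement 1, this gives \eqref{eq:sandwich}.
\end{proof}

For $n\ge2$, under the hypotheses of Statement 2, a manager restricted to plans of length $P$ loses $O(P^{-1/(n-1)})$ on each threshold, uniformly over initial states in $Q$.

\begin{remark}
The proof combines the grid of \cite{SB} with the representation of an upper set by its minimal elements, which underlies the algorithms of \cite{SA,SKZA}. Like \cite{SB}, it does not use monotonicity in the control. It lowers the exponent from $n$ to $n-1$ and applies to each viable initial state in $Q$.
\end{remark}

\subsection{Optimality of the exponent}

Let $n\ge2$ and $\UU=[0,1]^2$. Consider the affine age class dynamics
\begin{equation}\label{eq:affine}
\begin{gathered}
G_1(x,u)=1-u_1,\qquad G_a(x,u)=\tfrac12x_{a-1}\quad(1<a<n),\\
G_n(x,u)=\tfrac12(x_{n-1}+x_n)+1-u_2 .
\end{gathered}
\end{equation}
The total abundance $S=\sum_a x_a$ obeys
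\begin{equation}\label{eq:total}
S(t+1)=\tfrac12S(t)+2-u_1(t)-u_2(t).
\end{equation}
Theorem~\ref{th:estimates} applies to this dynamics with the norm $\|\cdot\|_1$, $L=1/2$, $Q=\{S\le4\}$ and $R=4$.

\begin{theorem}\label{th:optimal}
Let $n\ge2$ and let $G$ be given by \eqref{eq:affine}. There is $c_n>0$ with the following properties.
\begin{enumerate}
\item For every $P\ge1$ there is an indicator $\LL$, increasing in both variables and $1$-Lipschitz for $\|\cdot\|_\infty$, such that
\begin{equation}\label{eq:gap}
Q\cap\VV(G,\DD(0))\ne\emptyset\quad\text{and}\quad\WW_P(G,\DD(-\delta))=\emptyset
\end{equation}
with $\delta=c_nP^{-1/(n-1)}$.
\item There is a single such indicator for which \eqref{eq:gap} holds for all $P\ge1$, with $\delta=c_nP^{-1/(n-1)}(\log_2 2P)^{-2}$.
\end{enumerate}
In both cases, $\WW_P(G+\delta/(2n),\DD(0))=\emptyset$ as well.
\end{theorem}

\begin{proof}
As in Smale's construction \cite{Smale}, we place the required behaviour on a hyperplane whose points are pairwise incomparable. There we run $d=n-1$ counters with coprime periods.

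\emph{Step 1: the indicator.} Let $(\sigma(t))_{t\ge0}$ be a sequence in $[0,1]$, to be chosen later. For $t\ge d$, put
\begin{gather*}
u^*(t)=(1-\sigma(t),\sigma(t)),\\
x^*_a(t)=2^{1-a}\sigma(t-a)\quad(a\le d),\qquad x^*_n(t)=2-\sum_{a\le d}x^*_a(t).
\end{gather*}
By \eqref{eq:affine} and \eqref{eq:total}, this is a trajectory in $Q$, with $S\equiv2$. Define
\[
\LL(x,u)=\sup_{t\ge d}\ \min\Big\{\min_a\big(x_a-x^*_a(t)\big),\ \min_j\big(u_j-u^*_j(t)\big)\Big\}.
\]
This function is increasing and $1$-Lipschitz, and $x^*(d)\in\VV(G,\DD(0))$.

\emph{Step 2: nearly acceptable cycles follow $\sigma$.} Suppose that $\WW_P(G,\DD(-\delta))\ne\emptyset$ for some $\delta>0$. By contraction, the corresponding trajectory converges to a periodic trajectory $(x(t),u(t))_{t\in\mathbb Z}$ with a period $T\le P$. The latter lies in the closed set $\DD(-\delta)$. Put $h=2\delta$. For each $t$ there is $\tau=\tau(t)\ge d$ with
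\begin{equation}\label{eq:lower}
x(t)\ge x^*(\tau)-h\one,\qquad u(t)\ge u^*(\tau)-h\one .
\end{equation}
Hence $S\ge2-nh$ and $u_1+u_2\ge1-2h$ at all times. Taking maxima over a period in \eqref{eq:total} gives $S\le2+4h$. Then \eqref{eq:total} gives $u_1+u_2\le1+(n+2)h$. These two upper bounds and \eqref{eq:lower} show that every component of $x(t)-x^*(\tau)$ and $u(t)-u^*(\tau)$ has absolute value at most $(n+3)h$.

Put $\omega(t)=1-u_1(t)$. Since $x_a(t)=2^{1-a}\omega(t-a)$ for $a\le d$, we obtain
\begin{equation}\label{eq:window}
|\omega(t-a)-\sigma(\tau(t)-a)|\le\eta:=2^{d}(n+3)\delta,\qquad a=0,\dots,d .
\end{equation}

\emph{Step 3: counting.} Let $b_0<\dots<b_{d-1}=b$ be the first $d$ primes, and let $\mu_j=b_j^{\nu_j}$ be the least power of $b_j$ exceeding $P^{1/d}$. Then
\[
\prod_j\mu_j>P,\qquad \mu_j\le bP^{1/d},\qquad 1\le\nu_j\le\log_2 2P .
\]
Give the time $j+dk$, where $0\le j<d$, the \emph{label} $(j,\,k\bmod\mu_j)$. Suppose that the values of $\sigma$ at times with different labels are at least $\Delta$ apart, and that $2\eta<\Delta$.

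For each $t$, the times $s$ with $|\omega(t)-\sigma(s)|\le\eta$ then share one label $J(t)$, and $J$ is $T$-periodic. By \eqref{eq:window}, $J(t-d),\dots,J(t)$ are the labels of $d+1$ consecutive times. So every $j$ occurs as a first component, and $J(t-d)=(j,k)$ implies $J(t)=(j,k+1)$. Since $J(t+dT)=J(t)$, each $\mu_j$ divides $T$. Thus $T\ge\prod_j\mu_j>P$, a contradiction. We have shown that
\begin{equation}\label{eq:empty}
0<\delta<\frac{\Delta}{2^n(n+3)}\quad\Longrightarrow\quad\WW_P(G,\DD(-\delta))=\emptyset .
\end{equation}

\emph{Step 4: the choice of $\sigma$.} For Statement 1, assign equally spaced values in $[0,1]$ to the $\sum_j\mu_j$ labels, and let $\sigma(t)$ be the value of the label of $t$. We may take $\Delta=1/(dbP^{1/d})$.

For Statement 2, write $k=\sum_{i\ge1}k_ib_j^{i-1}$ in base $b_j$ and put
\[
g_j(k)=\sum_{i\ge1}\frac{k_i}{i\,b_j^{i}}\in[0,1),\qquad \sigma(j+dk)=\frac{2j+g_j(k)}{2d}.
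\]
This sequence does not depend on $P$. Values with different $j$ are at least $1/(2d)$ apart. If $k\not\equiv k'\pmod{\mu_j}$, the first digit in which they differ has index $i\le\nu_j$, and
\[
|g_j(k)-g_j(k')|\ge\frac1{i\,b_j^{i}}-\frac1{i+1}\sum_{s>i}\frac{b_j-1}{b_j^{s}}
=\frac1{i(i+1)b_j^{i}}\ge\frac1{2\nu_j^2\mu_j}.
\]
We may therefore take $\Delta=1/\big(4dbP^{1/d}(\log_2 2P)^2\big)$.

By \eqref{eq:empty}, both statements hold with $c_n=1/\big(2^{n+3}(n+3)db\big)$. The last assertion follows from \eqref{eq:transfer}, with $\Lambda=1$, $\|\one\|_1=n$ and $L=1/2$.
\end{proof}

For fixed $n$, the rates in Theorem~\ref{th:estimates} are thus optimal up to a constant factor in the worst case, and up to a logarithmic factor for one fixed model.

\section{Application to age-structured fisheries}
\label{sec:fish}

We apply Theorem~\ref{th:exact} to the age class model of \cite{DGR}, extended to several fleets.

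\subsection{An age class model with several fleets}

The state is the vector $N\in\RR^A_+$ of abundances at age, with $A\ge2$. The efforts of $m$ fleets form a vector $\lambda$ in a box $\UU=[\lambda^\flat,\lambda^\sharp]\subset\RR^m_+$. The total mortality at age $a$ is $\zeta_a(\lambda)=M_a+\sum_j\lambda_jF_{j,a}$, where $M_a>0$ and $F_{j,a}\ge0$. The dynamics is
\begin{gather*}
G_1(N,\lambda)=\varphi(\SSB(N)),\qquad G_a(N,\lambda)=e^{-\zeta_{a-1}(\lambda)}N_{a-1}\quad(1<a<A),\\
G_A(N,\lambda)=e^{-\zeta_{A-1}(\lambda)}N_{A-1}+\pi e^{-\zeta_A(\lambda)}N_A .
\end{gather*}
Here $\pi\in\{0,1\}$ indicates a plus group. The spawning stock biomass is $\SSB(N)=\sum_a\gamma_aw_aN_a$, with maturities $\gamma_a\ge0$ and weights $w_a>0$. The recruitment function $\varphi:\RR_+\to\RR_+$ is continuous and increasing; it need not be concave. The Baranov yield of fleet $j$ is
\begin{equation}\label{eq:yield}
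Y_j(N,\lambda)=\sum_{a=1}^A w_aN_a\,\lambda_jF_{j,a}\int_0^1e^{-r\zeta_a(\lambda)}\,dr .
\end{equation}
Given unit costs $c_j\ge0$, which are zero for pure catch objectives, we consider
\[
\DD_{\rm fleet}=\{(N,\lambda)\mid \SSB(N)\ge B_{\rm lim},\ \ Y_j(N,\lambda)-c_j\lambda_j\ge y_j,\ j=1,\dots,m\}.
\]

Put $s_a(\lambda)=\exp(-\sum_{i<a}\zeta_i(\lambda))$ for $a<A$. For $a=A$, divide the same expression by $1-\pi e^{-\zeta_A(\lambda)}$. Let $\spr(\lambda)=\SSB(s(\lambda))$. We assume that
\begin{equation}\label{eq:sat}
\varphi\big(\spr(\lambda^\flat)Z\big)<Z\quad\text{for all large } Z .
\end{equation}
This holds for every bounded $\varphi$, and in particular for the Beverton--Holt function $B/(\alpha+\beta B)$ with $\beta>0$.

The steady states with effort $\lambda$ are the vectors $Zs(\lambda)$ with $Z=\varphi(\spr(\lambda)Z)$. Since $\varphi(0)\ge0$ and $\spr(\lambda)\le\spr(\lambda^\flat)$, this equation has a largest solution $Z(\lambda)\ge0$. We set $\bar N(\lambda)=Z(\lambda)s(\lambda)$.

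\subsection{Exact sustainable thresholds}

\begin{proposition}\label{pr:fish}
Under \eqref{eq:sat}, the kernel $\VV(G,\DD_{\rm fleet})$ is nonempty if and only if there is $\lambda\in\UU$ such that
\[
\SSB(\bar N(\lambda))\ge B_{\rm lim},\qquad Y_j(\bar N(\lambda),\lambda)-c_j\lambda_j\ge y_j,\quad j=1,\dots,m .
\]
\end{proposition}

\begin{proof}
For large $Z$, \eqref{eq:sat} gives $G(Zs(\lambda^\flat),\lambda^\flat)\le Zs(\lambda^\flat)$. The box $[0,Zs(\lambda^\flat)]$ is then invariant under all efforts. These boxes cover $\RR^A_+$, so all trajectories are bounded.

By \eqref{eq:yield}, the indicator of fleet $j$ increases with $N$ and decreases with $\lambda_k$ for $k\ne j$. Lemma~\ref{lem:sign} and Theorem~\ref{th:exact} show that the kernel is nonempty exactly when some steady state $(N,\lambda)$ is acceptable. In that case $(\bar N(\lambda),\lambda)$ is acceptable too, because $\bar N(\lambda)\ge N$.
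\end{proof}

For one fleet, with yield $Y=Y_1$, this has the following consequences.
\begin{itemize}
\item The largest catch that can be guaranteed every year, from some initial stock, is the largest equilibrium yield $Y(\bar N(\lambda),\lambda)$ compatible with $B_{\rm lim}$. It replaces the upper bound $Y(\bar N(\lambda^\flat),\lambda^\sharp)$ of \cite[Proposition~2]{DGR}, and the contraction condition imposed there is not needed.
\item By Corollary~\ref{cor:liminf}, the lower limit of the yearly catches never exceeds the maximum equilibrium yield. This contrasts with average criteria, for which periodic efforts can outperform constant ones in age-structured models \cite{BV}.
\end{itemize}

\begin{remark}
If two fleets share a single objective $Y_1+Y_2\ge y$, steady states can miss the sustainable catch by an arbitrary factor. Take $A=4$, $\pi=0$, $\varphi\equiv1$, $M_a=M$, $\UU=[0,1]^2$, a small $\eta>0$, and
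\[
w=(\eta,\eta,1,1),\qquad F_1=(1/\eta,0,0,1),\qquad F_2=(0,1/\eta,1,0).
\]
Every steady total yield is at most $2\eta+\lambda_1e^{-\lambda_1/\eta}+\lambda_2e^{-\lambda_2/\eta}\le3\eta$. Now use $\lambda=(0,1)$ in even years and $(1,0)$ in odd years. A cohort of age $1$ in an even year is not fished at ages $1$ and $2$, and is fished at rate $1$ at ages $3$ and $4$. Along the periodic trajectory, the yield is therefore at least $e^{-4M-2}$ every year, whatever $\eta$. Statement 1 of Theorem~\ref{th:estimates} still applies to such pooled objectives.
\end{remark}

\subsection{Numerical application to the Chilean sea bass}

Take one fleet, Beverton--Holt recruitment and $M_a\equiv M$, and write $f_a=\lambda F_{1,a}$. Unfold the plus group, if there is one, by setting $w_a=w_A$ and $f_a=f_A$ for $a>A$. We have $Z(\lambda)\le1/\beta$ and $f_a\int_0^1e^{-r(M+f_a)}dr\le1-e^{-f_a}$. Hence
\[
Y(\bar N(\lambda),\lambda)\le\frac1\beta\sum_a w_ae^{-M(a-1)}\,e^{-\sum_{i<a}f_i}(1-e^{-f_a})
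\le\frac1\beta\max_{a\le A}w_ae^{-M(a-1)},
\]
because the terms $e^{-\sum_{i<a}f_i}(1-e^{-f_a})$ telescope to a sum of at most $1$.

The sea bass data in the appendix of \cite{DGR} have $M=0.16$ and $\beta=4.65\cdot10^{-7}$. The maximum is reached at age $12$, where $w_{12}=12\,113$~g, and is about $2\,084$~g. By Proposition~\ref{pr:fish}, no catch above $4\,482$ tons can be guaranteed every year in this model, whatever the initial stock and the sequence of efforts. The threshold reported in \cite{DGR} is $15\,166$ tons.

\section{Conclusion}

For monotone models with bounded trajectories, a least acceptable control makes viability a question about steady states. This covers all scalar controls and fisheries with one objective per fleet. When $n\ge2$ and extinction is not acceptable, no other acceptable set has this property for all bounded dynamics.

For general acceptable sets, eventually periodic plans take the place of steady states. On a bounded invariant set, plans of length $O(\varepsilon^{-(n-1)})$ suffice once the dynamics is raised by $\varepsilon$, and this order is optimal in the worst case. Our lower bound uses a specially designed indicator. We do not know the optimal order for pooled Baranov catches.

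\end{document}
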